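# ON THE ATTAINABLE ACCURACY FOR SYSTEMS OF SPLIT EQUILIBRIUM AND FIXED POINT PROBLEMS WITH CONVEX-VALUED λ-HYBRID MAPPINGS AND NO ENDPOINT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alakoya, Taiwo and Mewomo study a system of split generalised mixed equilibrium problems coupled with fixed point problems for multivalued mappings $S_i$, under the endpoint condition $S_ip=\{p\}$. We measure what is lost without this condition when the $S_i$ are $\lambda$-hybrid with closed bounded convex values and $\operatorname{diam}S_ip\le\omega$ at some solution $p$. For $0<\lambda<1$ and $\omega>0$, every algorithm, even a randomized one, needs in the worst case a number of evaluations exponential in the dimension to reach the residual $\frac{\omega}{12}\sqrt{(1-\lambda)/\lambda}$. This threshold is sharp up to an absolute factor when $\lambda$ is sufficiently close to $1$: an algorithm that uses no operator norms reduces the best residual at the dimension-free rate $n^{-1/2}$ until it is $O(\omega\sqrt{1-\lambda})$, from any starting point. On domains of diameter at most $\Delta$, the best dimension-free accuracy has order $\Delta\sqrt{1-\lambda}$ for all $\lambda\in[0,1]$. Two examples show that the upper bound fails for nonconvex values, and also under a strengthened form of quasi-nonexpansiveness alone.

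**Key Words and Phrases:** Split generalised mixed equilibrium problem, multivalued $\lambda$-hybrid mapping, endpoint condition, oracle complexity, lower bound.

**2020 Mathematics Subject Classification:** 47H04, 47H10, 47J25, 65K15, 68Q17.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $f:C\times C\to\mathbb R$, $U:C\to H$ and $\phi:C\to\mathbb R\cup\{+\infty\}$, we write $GMEP(f,U,\phi)$ for the set of $x\in C$ satisfying
$$f(x,y)+\langle Ux,y-x\rangle+\phi(y)-\phi(x)\ge0\quad\text{for all }y\in C.$$

For $1\le i\le m$, let $C_i\subset H_1$ and $D_i\subset H_2$ be nonempty closed convex sets carrying such data $(f_i,U_i,\phi_i)$ and $(g_i,V_i,\varphi_i)$. Let $A_i:H_1\to H_2$ be bounded and linear, and let $S_i$ map $C_i$ to nonempty closed bounded subsets of $C_i$. Alakoya, Taiwo and Mewomo [1] consider the problem of finding $p$ such that
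$$\begin{cases}p\in GMEP(f_i,U_i,\phi_i)\ \text{ and }\ p\in S_ip,&1\le i\le m,\\ A_ip\in GMEP(g_j,V_j,\varphi_j),&(i,j)\in\mathcal I.\end{cases}\tag{1.1}$$
We allow any set $\mathcal I$ of pairs. This covers both the pairs $(i,i)$ used by their algorithm and the set of all pairs appearing in their displayed solution set.

Their algorithm combines inertia, viscosity and a self-adaptive step size. It treats the multivalued mappings by the step
$$y_n=\delta_{n,0}u_n+\sum_{i=1}^m\delta_{n,i}v_{n,i},\qquad v_{n,i}\in S_iu_n.$$
The convergence theorem [1, Theorem 3.4] concerns demicontractive mappings that satisfy the *endpoint condition*: $S_ip=\{p\}$ at every fixed point $p$ of $S_i$.

That theorem is presented as an extension of the work of Onjai-uea and Phuengrattana [9] on *$\lambda$-hybrid* mappings, which are defined by
$$(1+\lambda)\mathcal H(Sx,Sy)^2\le(1-\lambda)\|x-y\|^2+\lambda d(y,Sx)^2+\lambda d(x,Sy)^2.\tag{1.2}$$
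Here $\mathcal H$ is the Hausdorff distance. The cases $\lambda=0$ and $\lambda=1$ are the nonexpansive and the nonspreading mappings. The single-valued classes go back to [5] and [2], where [2] uses $1-\lambda$ as its parameter.

The endpoint condition is also assumed in [9], and by Suantai et al. [12] for nonspreading mappings. A common substitute is a hypothesis on the best approximation operator, which satisfies the endpoint condition automatically; see [11] and [1, Corollary 3.8]. Pietramala [10] showed that Browder's approximation scheme can fail for multivalued nonexpansive mappings. Such an example concerns one scheme, and leaves open what another algorithm could achieve.

Complexity results address all algorithms at once. Exponential query lower bounds are known for Brouwer fixed points [4], whereas a single multivalued contraction can be handled by Nadler's iteration [7]; see [14] for a recent study of the complexity of the latter problem. We know of no earlier result that quantifies the cost of dropping the endpoint condition in (1.1).

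In this paper we replace that condition by $\operatorname{diam}S_ip\le\omega$ at one solution $p$. We ask how small a residual can be guaranteed with a number of evaluations independent of the dimension. For $\lambda$-hybrid mappings with convex values, and $\lambda\le1$ sufficiently close to $1$, the answer is
$$\omega\sqrt{1-\lambda}\quad\text{up to absolute factors.}\tag{1.3}$$
If instead the domains have diameter at most $\Delta$, the answer has order $\Delta\sqrt{1-\lambda}$ for all $\lambda\in[0,1]$.

The lower bound uses the classical device of a hidden direction (see [8]). Most of the work goes into showing that it is sharp. The usual estimate, $\|v-p\|\le\|x-p\|+\omega$ for $v\in Sx$, puts an error of order $\omega\|x-p\|+\omega^2$ into squared distances. This error grows with the distance to the solution and does not vanish as $\lambda\to1$. To obtain (1.3), we evaluate $S_i$ along an auxiliary orbit. We show that either the mean of the orbit moves closer to $S_ip$, or its last value is nearly a translate of $S_ip$.

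## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$ and $F(S)=\{x:x\in Sx\}$. A mapping $S$ with $F(S)\neq\emptyset$ is *quasi-nonexpansive*, or *$0$-demicontractive*, if $\mathcal H(Sx,Sp)\le\|x-p\|$ for all $x\in C$ and $p\in F(S)$. We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $d(x_n,Sx_n)\to0$ imply $x\in Sx$.

**Assumption 2.1.** Each triple $(f,U,\phi)$ of equilibrium data has the following properties. The bifunction $f$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. The mapping $U$ is continuous and monotone. The function $\phi$ is proper, convex and lower semicontinuous.

**Lemma 2.2** ([15]). *Under Assumption 2.1, fix $t>0$. For each $x\in H$ there is exactly one $u=:T^fx\in C$ such that*
$$f(u,y)+\langle Uu,y-u\rangle+\phi(y)-\phi(u)+t^{-1}\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in C.$$
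*The resolvent $T^f$ is firmly nonexpansive, and $F(T^f)=GMEP(f,U,\phi)$.*

We fix the resolvent parameters. Let $\mathcal T$ consist of the pairs $(I,T^{f_i})$, $1\le i\le m$, and $(A_i,T^{g_j})$, $(i,j)\in\mathcal I$. The *residual* of $x\in H_1$ is
$$\operatorname{res}(x)=\max\Big\{\max_{(A,T)\in\mathcal T}\|Ax-TAx\|,\ \max_{1\le i\le m}d(x,S_iP_{C_i}x)\Big\}.\tag{2.1}$$
It vanishes exactly at the solutions of (1.1).

An *algorithm* is given the spaces, the sets $C_i$ and a starting point $x_0$. A *query* returns a value of $A_i$, of $A_i^*$ or of a resolvent, or the entire set $S_ix$ at a chosen $x\in C_i$. All other computation is free, and randomization is allowed. Each problem below has a distinguished solution $p$, which the algorithm is not told.

**Definition 2.3.** A number $\varepsilon>0$ is *attainable* for a class of problems if, for all $m,\Lambda,R$, there is an integer $Q$, independent of $H_1$ and $H_2$, with the following property. Some algorithm making at most $Q$ queries returns a point of residual at most $\varepsilon$, with probability at least $1/2$, on every problem of the class with $m$ mappings, $\max_i\|A_i\|\le\Lambda$ and $\|x_0-p\|\le R$.

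Consider problems in which all $S_i$ are $\lambda$-hybrid with convex values. We denote the infimum of the attainable numbers by

- $\varepsilon^*(\lambda,\omega)$ for the class with $\operatorname{diam}S_ip\le\omega$ for all $i$;
- $\varepsilon^*_{\rm dom}(\lambda,\Delta)$ for the class with $\operatorname{diam}C_i\le\Delta$ for all $i$.

**Lemma 2.4.** *Let $S$ be $\lambda$-hybrid on $C$, with $0\le\lambda\le1$, and put $\kappa=1-\lambda$. For $x,y\in C$ and $p\in F(S)$,*
$$2\mathcal H(Sx,Sy)^2\le d(y,Sx)^2+d(x,Sy)^2+2\kappa\|x-y\|^2,\tag{2.2}$$
$$\mathcal H(Sx,Sp)^2\le\lambda d(x,Sp)^2+\kappa\|x-p\|^2,\tag{2.3}$$
$$\mathcal H(Sx,Sy)\le d(x,Sy)+3d(y,Sy)+\sqrt{2\kappa}\,\|x-y\|.\tag{2.4}$$

*Proof.* Multiplying (1.2) by $2/(1+\lambda)$ gives (2.2). For (2.3), take $y=p$ in (1.2) and use $d(p,Sx)\le\mathcal H(Sx,Sp)$.

Put $h=\mathcal H(Sx,Sy)$ and $t=d(y,Sy)$. Since $d(y,Sx)\le t+h$, inequality (2.2) yields
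$$(h-t)^2\le2t^2+d(x,Sy)^2+2\kappa\|x-y\|^2,$$
and (2.4) follows. ∎

**Remark 2.5.** The proof of (2.3) also works for $\lambda>1$. Taking $x\in Sp$ then forces $x=p$. Thus the endpoint condition is automatic for $\lambda>1$, and we consider only $\lambda\le1$.

## 3. Main results

Throughout this section, Assumption 2.1 holds, (1.1) has a solution $p$, and the values of $S_i$ are nonempty closed bounded convex subsets of $C_i$. The sets $C_i$ may be unbounded. We put $J=2^9$ and $N=J^2$. The absolute constants $\lambda_0\in(0,1)$ and $\gamma\in(0,1/4]$ are those of Lemma 3.6 below.

**Algorithm 3.1.**

**Step 0.** Take $x_0\in H_1$, put $z_{0,i}=P_{C_i}x_0$ for $1\le i\le m$, and set $n=0$.

**Step 1.** If $\operatorname{res}(x_n)=0$, keep all later iterates equal to $x_n$. Otherwise select a largest term in (2.1) at $x_n$. Go to Step 2 if it belongs to a pair $(A,T)\in\mathcal T$, and to Step 3 if it belongs to a mapping $S_i$.

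**Step 2.** With $v=Ax_n-TAx_n$, compute
$$x_{n+1}=x_n-\frac{\|v\|^2}{\|A^*v\|^2}A^*v,$$
and go to Step 4.

**Step 3.** With $S=S_i$ and $y_0=z_{n,i}$, compute
$$L_j=Sy_j,\quad y_{j+1}=P_{L_j}y_j\quad(0\le j\le N),\qquad\bar y=\frac1{N+2}\sum_{j=0}^{N+1}y_j.\tag{3.1}$$
With $b=x_n-P_{L_N}x_n$, put
$$x_{n+1}=x_n-\gamma b,\qquad z_{n+1,i}=P_{C_i}(\bar y+\gamma b).$$

**Step 4.** Carry over every auxiliary point $z_{n,l}$ that was not updated, increase $n$ by one, and go to Step 1.

**Remark 3.2.** The step size in Step 2 is of the type introduced by López et al. [6] and used in [1]. The algorithm does not use $\lambda$, $\omega$ or $\|A_i\|$, and the number of queries per iteration is bounded in terms of $m$ alone. Its purpose is to show that the lower bound is sharp. We have not optimised the constants: $N$ is large, and the values of $\gamma$ and $1-\lambda_0$ given by the proof are very small.

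**Theorem 3.3.** *There is an absolute constant $c_0$ with the following property. Suppose that each $S_i$ is $\lambda_i$-hybrid with convex values, where $\lambda_i\in[\lambda_0,1]$. Put*
$$\delta=\max_i\sqrt{1-\lambda_i}\,\operatorname{diam}S_ip,\qquad\Lambda=\max\{1,\|A_1\|,\dots,\|A_m\|\}.$$
*Then Algorithm 3.1 is well defined and, for every $n\ge1$,*
$$\min_{0\le k<n}\operatorname{res}(x_k)\le c_0\max\Big\{\delta,\ \Lambda\|x_0-p\|\sqrt{m/n}\Big\}.$$

**Theorem 3.4.** *Let $0<\lambda<1$, $\omega>0$ and $\nu\in\mathbb N$. There is a finite family of problems (1.1), differing only in $S_1$, with $m=1$, $H_1=\mathbb R^{\nu+1}$, $\|A_1\|=1$ and $\|x_0-p\|\le\omega/(2\lambda)$, such that:*

(i) *$S_1$ is $\lambda$-hybrid and is a contraction for $\mathcal H$, with compact convex values of diameter $\omega$;*

(ii) *for every algorithm making at most $Q$ queries, there is a member of the family on which its output $x$ satisfies*
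$$\mathbb P\Big(\operatorname{res}(x)\le\frac\omega{12}\sqrt{\frac{1-\lambda}{\lambda}}\Big)\le(Q+1)e^{-\nu/8}.$$

The proof of Theorem 3.3 rests on three lemmas. In them, $S$ is a $\lambda$-hybrid mapping of $C$ into its nonempty closed bounded convex subsets, and $\kappa=1-\lambda\in[0,1]$. The objects $y_j$, $L_j$ and $\bar y$ are generated by (3.1) from an arbitrary $y_0\in C$. We put
$$L=L_N,\qquad r=y_N-y_{N+1},$$
so that $\|r\|=d(y_N,L)$. The symbol $O(X)$ stands for a quantity bounded by an absolute constant times $X$. Since $N$ is a fixed number, these constants may involve $N$.

The first lemma uses a two-index recurrence for Picard orbits. This idea appears in Suzuki's work [13] on single-valued mappings of nonspreading type.

**Lemma 3.5.** *Let $W=\max_{0\le j\le N}d(y_j,L)$ and $\eta=\sqrt{2\kappa}\max_{0\le l,n\le N}\|y_l-y_n\|$. Then*
$$5\|r\|\le W+O(\eta).$$

*Proof.* Write $h_{l,n}=\mathcal H(L_l,L_n)$. By (2.4), $h_{l,N}\le W+3\|r\|+\eta$. The triangle inequality then gives
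$$h_{l,n}^2\le\beta:=4(W+3\|r\|+\eta)^2\qquad(0\le l,n\le N).$$
For $1\le l<n\le N$ we have $y_l\in L_{l-1}$ and $y_n\in L_{n-1}$, so (2.2) gives
$$2h_{l,n}^2\le h_{l-1,n}^2+h_{l,n-1}^2+\eta^2.\tag{3.2}$$

We claim that, whenever $0\le l\le n\le N$ and $j:=n-l\le J$,
$$h_{l,n}^2\le\frac\beta N\big[j(2J-j)+2N-n-l\big]+(n+l)\eta^2.\tag{3.3}$$
If $j=0$, the left side vanishes. If $j=J$ or $l=0$, the right side is at least $\beta$. The remaining cases follow from (3.2) by induction on $n+l$. Indeed, on passing from $(l,n)$ to the two pairs on the right of (3.2), the mean of $j(2J-j)$ decreases by $1$, while $2N-n-l$ increases by $1$.

Since $y_N\in L_{N-1}$, (3.3) gives
$$\|r\|^2\le h_{N-1,N}^2\le2\beta/J+2N\eta^2.$$
As $J=512$, it follows that $\|r\|\le\frac18(W+3\|r\|+\eta)+\sqrt{2N}\,\eta$. Rearranging proves the lemma. ∎

The next lemma is the main step. Its error term does not depend on the distance from $y_0$ to $Sp$.

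**Lemma 3.6.** *There are absolute constants $\lambda_0\in(0,1)$ and $\gamma\in(0,1/4]$ with the following property. Let $\lambda\in[\lambda_0,1]$, $p\in F(S)$, $K=Sp$ and $\omega=\operatorname{diam}K$. Then there is a vector $e$ with $\bar y-e\in K$ such that $\zeta:=\mathcal H(L,K+e)+\|r\|$ satisfies*
$$\|e\|^2+2\gamma\zeta^2\le d(y_0,K)^2+O(\kappa\omega^2).\tag{3.4}$$

*Proof.* **(a) Averaging.** For $0\le j\le N+1$, put $k_j=P_Ky_j$ and $e_j=y_j-k_j$. Let $e$ be the mean of the $e_j$. Then $\bar y-e\in K$, because $K$ is convex. Define
$$M=\max\{\|e_0\|^2,\mathcal H(L_0,K)^2,\dots,\mathcal H(L_N,K)^2\}.$$
Since $y_{j+1}\in L_j$, we have $\|e_j\|^2\le M$ for all $j$. Define $\sigma\ge0$ by $\sigma^2=M-\|e\|^2$. The identity
$$(N+2)\sigma^2=\sum_{j=0}^{N+1}\big(M-\|e_j\|^2+\|e_j-e\|^2\big)$$
shows that
$$0\le M-\|e_j\|^2=O(\sigma^2),\qquad\|e_j-e\|=O(\sigma).\tag{3.5}$$
In particular, $\|y_l-y_n\|\le\omega+O(\sigma)$ for all $l,n$.

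**(b) The gap between $L$ and $K$.** The set $L-K$ is convex and weakly compact. Let $v=l^*-k^*$ be its element of least norm, where $l^*\in L$ and $k^*\in K$. Since $e_{N+1}\in L-K$, we may define $s\ge0$ by $s^2=M-\|v\|^2$.

For $l\in L$ and $k\in K$,
$$\|l-k\|^2-\|v\|^2=\|l-k-v\|^2+2\langle l-l^*,v\rangle+2\langle k^*-k,v\rangle.$$
All three terms on the right are nonnegative, by the minimality of $v$. Each of them is therefore at most $s^2$ when $\|l-k\|^2\le M$. Every point of $L$ and every point of $K$ belongs to such a pair, and $(y_{N+1},k_{N+1})$ is one. Hence
$$\mathcal H(L,K+v)\le s,\qquad\|e_{N+1}-v\|\le s,\qquad0\le2\langle k^*-k,v\rangle\le s^2\quad(k\in K).\tag{3.6}$$
Together with (3.5), this gives
$$\|e_j-v\|\le s+O(\sigma),\qquad W\le2s+O(\sigma),\qquad\mathcal H(L,K+e)\le2s+O(\sigma).\tag{3.7}$$

Put $Z=\omega+s+\sigma$. For $k\in K$, (3.6) implies $2\langle v,k_j-k\rangle\le s^2$. Therefore
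$$\begin{aligned}\|y_j-k\|^2&=\|e_j\|^2+2\langle v,k_j-k\rangle+2\langle e_j-v,k_j-k\rangle+\|k_j-k\|^2\\&\le\|e_j\|^2+O(Z^2).\end{aligned}\tag{3.8}$$

**(c) The midpoint of the gap.** We now apply the hybrid inequality at $w=(l^*+k^*)/2\in C$. This point is used only in the analysis. Both $d(w,K)$ and $d(w,L)$ are at most $\|v\|/2$. By (3.6),
$$\|w-p\|^2=\tfrac14\|v\|^2+\langle v,k^*-p\rangle+\|k^*-p\|^2\le\tfrac14\|v\|^2+O(Z^2).\tag{3.9}$$
The vector $y_N-l^*=(k_N-k^*)+(e_N-v)$ has norm $O(Z)$. Also $\|y_N-k^*\|^2\le\|v\|^2+O(Z^2)$, by (3.8) and $\|e_N\|^2\le\|v\|^2+s^2$. The parallelogram law gives
$$\|y_N-w\|^2=\tfrac12\|y_N-l^*\|^2+\tfrac12\|y_N-k^*\|^2-\tfrac14\|v\|^2\le\tfrac14\|v\|^2+O(Z^2).\tag{3.10}$$

Let $u=P_{Sw}y_{N+1}$, $a=y_{N+1}-u$ and $a'=u-P_Ku$. By (2.3) and (3.9),
$$\|a'\|^2\le\mathcal H(Sw,K)^2\le\tfrac14\|v\|^2+O(\kappa Z^2).\tag{3.11}$$
We also have $\|a\|\le\mathcal H(L,Sw)$ and $d(y_N,Sw)\le\|a+r\|$. Applying (1.2) to $y_N$ and $w$, and using (3.10), we obtain
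$$(1+\lambda)\|a\|^2-\lambda\|a+r\|^2\le\tfrac14\|v\|^2+O(\kappa Z^2).$$
The left side equals $\|a-\lambda r\|^2-\lambda(1+\lambda)\|r\|^2$. Thus
$$\|a-\lambda r\|^2\le\tfrac14\|v\|^2+2\|r\|^2+O(\kappa Z^2).\tag{3.12}$$

Put $y'=y_{N+1}-\lambda r$. Since $y'-P_Ku=(a-\lambda r)+a'$, inequalities (3.11) and (3.12) imply
$$d(y',K)^2\le\|v\|^2+4\|r\|^2+O(\kappa Z^2).$$
On the other hand, $y_{N+1}=(y'+\lambda y_N)/(1+\lambda)$. By the convexity of $d(\cdot,K)^2$ and (3.5),
$$d(y',K)^2\ge(1+\lambda)\|e_{N+1}\|^2-\lambda\|e_N\|^2\ge M-O(\sigma^2).$$
Comparing these two estimates, we get $s^2\le4\|r\|^2+O(\sigma^2+\kappa Z^2)$. Hence
$$s\le2\|r\|+O(\sigma+\sqrt\kappa Z).\tag{3.13}$$

**(d) Conclusion.** By part (a), the number $\eta$ of Lemma 3.5 is $O(\sqrt\kappa Z)$. That lemma, (3.7) and (3.13) give
$$5\|r\|\le2s+O(\sigma+\sqrt\kappa Z)\le4\|r\|+O(\sigma+\sqrt\kappa Z).$$
Consequently,
$$s+\|r\|=O\big(\sigma+\sqrt\kappa(\omega+s+\sigma)\big).$$
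None of the constants so far depends on $\kappa$. If $\kappa$ is below a suitable absolute constant, the term containing $s$ on the right can be absorbed on the left. Using (3.7) again, we obtain
$$Z=O(\omega+\sigma),\qquad\zeta^2\le c(\sigma^2+\kappa\omega^2)\tag{3.14}$$
with an absolute constant $c\ge1$.

Finally, (2.3) and (3.8) with $k=p$ show that
$$\|e_{j+1}\|^2\le\mathcal H(L_j,K)^2\le\|e_j\|^2+O(\kappa Z^2)\qquad(0\le j\le N).$$
Iterating, we find
$$\|e\|^2+\sigma^2=M\le\|e_0\|^2+O(\kappa\omega^2)+O(\kappa\sigma^2).$$
Choose $\lambda_0$ so close to $1$ that, for $\lambda\ge\lambda_0$, (3.14) holds and the last term is at most $\sigma^2/2$. Then (3.4) follows with $\gamma=1/(4c)$. ∎

**Lemma 3.7.** *Under the hypotheses of Lemma 3.6, let $x\in H$ and put*
$$b=x-P_Lx,\qquad x^+=x-\gamma b,\qquad y^+=P_C(\bar y+\gamma b).$$
*There are absolute constants $c_1\in(0,1]$ and $c_2>0$ such that*
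$$\|x^+-p\|^2+d(y^+,K)^2\le\|x-p\|^2+d(y_0,K)^2-c_1d(x,SP_Cx)^2+c_2\kappa\omega^2.$$

*Proof.* Since $\bar y-e\in K\subset C$, we have $d(y^+,K)\le\|e+\gamma b\|$. The point $p+e$ lies within distance $\zeta$ of $L$, and $\langle b,x-l\rangle\ge\|b\|^2$ for all $l\in L$. Hence
$$2\langle b,x-p-e\rangle\ge2\|b\|^2-2\zeta\|b\|\ge\|b\|^2-\zeta^2.$$
Using $\gamma\le1/4$ and (3.4), we get
$$\begin{aligned}\|x^+-p\|^2+d(y^+,K)^2&\le\|x-p\|^2+\|e\|^2-2\gamma\langle b,x-p-e\rangle+2\gamma^2\|b\|^2\\&\le\|x-p\|^2+d(y_0,K)^2-\tfrac\gamma2\|b\|^2-\gamma\zeta^2+O(\kappa\omega^2).\end{aligned}\tag{3.15}$$

Let $x'=P_Cx$. As $L\subset C$, we have $\|x'-P_Lx\|\le\|b\|$. It follows that
$$\|x'-y_N\|\le\|b\|+\operatorname{diam}L+\|r\|\le\|b\|+\omega+2\zeta.$$
By (2.4),
$$d(x,Sx')\le\|b\|+\mathcal H(Sx',L)\le2\|b\|+3\|r\|+\sqrt{2\kappa}\,\|x'-y_N\|.$$
Thus $d(x,Sx')^2=O(\|b\|^2+\zeta^2+\kappa\omega^2)$. Substituting this in (3.15) completes the proof. ∎

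*Proof of Theorem 3.3.* Define
$$\Phi_n=\|x_n-p\|^2+\sum_{i=1}^md(z_{n,i},S_ip)^2.$$
Since $p\in S_ip\subset C_i$, we have $\Phi_0\le(m+1)\|x_0-p\|^2$.

Suppose that iteration $n$ uses Step 2. Firm nonexpansiveness of $T$ and $TAp=Ap$ give $\langle A^*v,x_n-p\rangle\ge\|v\|^2>0$. In particular $A^*v\ne0$, so the step is defined, and
$$\Phi_{n+1}\le\Phi_n-\frac{\|v\|^4}{\|A^*v\|^2}\le\Phi_n-\frac{\operatorname{res}(x_n)^2}{\Lambda^2}.$$
If the iteration uses Step 3, Lemma 3.7 gives
$$\Phi_{n+1}\le\Phi_n-c_1\operatorname{res}(x_n)^2+c_2\delta^2.$$

Let $\varepsilon=\min_{k<n}\operatorname{res}(x_k)$. Either $\varepsilon^2\le2c_2\delta^2/c_1$, or each of the first $n$ iterations decreases $\Phi$ by at least $c_1\varepsilon^2/(2\Lambda^2)$. In the second case,
$$\varepsilon^2\le\frac{2(m+1)\Lambda^2\|x_0-p\|^2}{c_1n}.$$
The stated bound follows in both cases. ∎

*Proof of Theorem 3.4.* Put $k=(1-\lambda)/(1+\lambda)$, and choose $\mu,\ell\in(0,1]$ such that
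$$(1-\mu)^2+\ell^2\le k.\tag{3.16}$$
Let $B$ be the closed unit ball of $\mathbb R^\nu$. Take
$$C=C_1=B\times[0,\tfrac12],\quad H_2=\mathbb R,\quad D_1=\{0\},\quad A_1(a,t)=t,\quad x_0=0.$$
Let $\mathcal I=\{(1,1)\}$, and let all the equilibrium data be zero. The resolvents are then $P_C$ and $0$.

For a unit vector $q$, define
$$\psi_q(a)=\ell\min\{\tfrac12,\,1-\langle a,q\rangle\},\qquad S_q(a,t)=\big((1-\mu)a+\mu B\big)\times\{\psi_q(a)\}.\tag{3.17}$$
The values are compact convex subsets of $C$ of diameter $2\mu$, and they are translates of one another. Since $\psi_q$ is $\ell$-Lipschitz, (3.16) gives
$$\mathcal H(S_qx,S_qy)^2\le k\|x-y\|^2.$$
Hence $S_q$ is a contraction and satisfies (1.2).

For $a\in B$ we have $a\in(1-\mu)a+\mu B$, so the fixed points of $S_q$ are the points $(a,\psi_q(a))$. The only solution of (1.1) is therefore $p=(q,0)$. Moreover, for every $(a,t)\in\mathbb R^{\nu+1}$,
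$$\operatorname{res}(a,t)\ge\max\{|t|,\,|t-\psi_q(P_Ba)|\}\ge\tfrac12\psi_q(P_Ba).\tag{3.18}$$

Let $q$ be uniformly distributed on $\{-\nu^{-1/2},\nu^{-1/2}\}^\nu$. Hoeffding's inequality gives
$$\mathbb P(\langle a,q\rangle>\tfrac12)\le e^{-\nu/8}\qquad(a\in B).\tag{3.19}$$
Fix the random choices of the algorithm. Run it on the mapping $S_\circ$ obtained from (3.17) by replacing $\psi_q$ with the constant $\ell/2$. Its queries to $S_\circ$ and its output form at most $Q+1$ points $(a_j,t_j)$, which do not depend on $q$.

Outside an event of probability at most $(Q+1)e^{-\nu/8}$, we have $\psi_q(P_Ba_j)=\ell/2$ for every $j$. The run on $S_q$ then coincides with the run on $S_\circ$, and by (3.18) its output has residual at least $\ell/4$. Averaging over the random choices of the algorithm, we find one $q$ for which the probability of a residual below $\ell/4$ is at most $(Q+1)e^{-\nu/8}$.

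Now take $\mu=1-k=2\lambda/(1+\lambda)$ and $\ell=\sqrt{k\mu}$, which give equality in (3.16). Dilate the construction by the factor $\omega/(2\mu)$. The values now have diameter $\omega$, and $\|p\|\le\omega/(2\lambda)$. The residual threshold becomes
$$\frac\ell4\cdot\frac\omega{2\mu}=\frac{\omega}{8\sqrt2}\sqrt{\frac{1-\lambda}\lambda}>\frac\omega{12}\sqrt{\frac{1-\lambda}\lambda}.\qquad∎$$

The two theorems together determine the order of the attainable accuracy.

**Corollary 3.8.** *Let $\omega,\Delta>0$. There is an absolute constant $c_3$ such that:*

(i) *for $\lambda_0\le\lambda\le1$,*
$$\tfrac1{12}\,\omega\sqrt{1-\lambda}\le\varepsilon^*(\lambda,\omega)\le c_3\,\omega\sqrt{1-\lambda};$$

(ii) *for $0\le\lambda\le1$,*
$$\tfrac1{12}\,\Delta\sqrt{1-\lambda}\le\varepsilon^*_{\rm dom}(\lambda,\Delta)\le c_3\,\Delta\sqrt{1-\lambda}.$$

*Proof.* The lower bounds are trivial for $\lambda=1$. Part (i) follows from Theorem 3.3 and from Theorem 3.4 with $\nu\to\infty$.

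For the lower bound in (ii), let $0\le\lambda<1$ and use (3.17) with $\mu=1$ and $\ell=\sqrt k$. The mapping is still $\lambda$-hybrid by (3.16). Since $\operatorname{diam}C=\sqrt{17}/2$, the ratio of the residual threshold to the diameter is
$$\frac{\ell}{2\sqrt{17}}\ge\frac{\sqrt{1-\lambda}}{2\sqrt{34}}>\frac{\sqrt{1-\lambda}}{12}.$$
It remains to dilate and let $\nu\to\infty$.

For $\lambda\ge\lambda_0$, the upper bound in (ii) follows from (i). For $\lambda<\lambda_0$, run Algorithm 3.1 using only the terms of (2.1) that belong to $\mathcal T$. By the estimate for Step 2, a dimension-free number of iterations produces a point $x$ at which these terms are at most $\Delta$. Since $T^{f_i}x\in C_i$, we then have $d(x,S_iP_{C_i}x)\le2\Delta$. Hence
$$\operatorname{res}(x)\le2\Delta\le2(1-\lambda_0)^{-1/2}\Delta\sqrt{1-\lambda}.\qquad∎$$

**Remark 3.9.** Some restriction on $\lambda$ is necessary in (i), because Theorem 3.4 shows that $\varepsilon^*(\lambda,\omega)\to\infty$ as $\lambda\downarrow0$. The mappings in that theorem are nonexpansive, so also $\varepsilon^*(0,\omega)=\infty$ for every $\omega>0$. We have not determined $\varepsilon^*(\lambda,\omega)$ for $0<\lambda<\lambda_0$.

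The theorem of [1] is stated for arbitrary real Hilbert spaces. In that generality, even infinitely many iterations cannot compensate for the missing endpoint condition.

**Corollary 3.10.** *Let $H_1$ be nonseparable, $0<\lambda<1$ and $\omega>0$. Consider any deterministic algorithm that makes countably many queries and produces a sequence $\{x_n\}$. There is a problem (1.1) with $m=1$ and a unique solution $p$ such that:*

(i) *$S_1$ is $\lambda$-hybrid and $0$-demicontractive, its values are closed and convex with diameter $\omega$, and $I-S_1$ is demiclosed at zero;*

(ii) *$\operatorname{res}(x_n)>\frac\omega{12}\sqrt{(1-\lambda)/\lambda}$ for all $n$, and $p$ is not a weak cluster point of $\{x_n\}$.*

*Proof.* Write $H_1=E\times\mathbb R$, and repeat the construction of Theorem 3.4 with $B$ the unit ball of $E$. The run on $S_\circ$ involves countably many points. Choose a unit vector $q\in E$ orthogonal to all their first components. The run on $S_q$ is then the same, (3.18) gives the residual bound, and $\langle x_n,p\rangle=0<\|p\|^2$ for all $n$.

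The mapping $S_q$ is a contraction with a fixed point, so it is $0$-demicontractive. On $C$ we have $d((a,t),S_q(a,t))=|t-\psi_q(a)|$. Since $\psi_q$ is weakly continuous, $I-S_q$ is demiclosed at zero. ∎

## 4. Application and examples

**4.1. Split convex minimisation.** Take $f_i=g_i=0$ and $U_i=V_i=0$. Problem (1.1) then asks for a common fixed point $p$ of the $S_i$ that minimises each $\phi_i$ on $C_i$, and such that $A_ip$ minimises $\varphi_j$ on $D_j$ for $(i,j)\in\mathcal I$. The resolvents are proximal mappings.

The problems constructed in Theorem 3.4 and Corollary 3.8 have this form. Hence Corollary 3.8 holds, with the same ranges of $\lambda$, for split convex minimisation over the common fixed points of convex-valued $\lambda$-hybrid mappings.

**4.2. Examples concerning the hypotheses.** At $\lambda=1$, Theorem 3.3 makes every positive accuracy attainable. The first example shows that this requires convex values. It adapts the known difficulty of maximising a norm over a convex body given by an oracle; compare [3].

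**Example 4.1.** Let $C_1=B\subset\mathbb R^\nu$, and let $S_1x$ be the unit sphere for every $x$. A constant mapping is $\lambda$-hybrid for all $\lambda\in[0,1]$. Take $H_2=D_1=\mathbb R^\nu$, $A_1=I$ and $\mathcal I=\{(1,1)\}$. With $q$ as in (3.19), let $\varphi_1$ be the indicator function of $E_q=\operatorname{conv}(\frac12B\cup\{q\})$, and let the other equilibrium data vanish. Then $q$ is a solution and $T^{g_1}=P_{E_q}$.

If $\langle x,q\rangle\le\|x\|/2$, the variational characterisation of the projection gives $P_{E_q}x=P_{B/2}x$. In that case
$$\operatorname{res}(x)\ge\max\{\|x\|-\tfrac12,\,1-\|x\|\}\ge\tfrac14.$$
Now compare with the run in which the resolvent is $P_{B/2}$, as in the proof of Theorem 3.4. For some $q$, an algorithm making $Q$ queries obtains a residual below $1/4$ with probability at most $(Q+1)e^{-\nu/8}$.

In [1], hybrid mappings enter only through an inequality that compares $Sx$ with the value at a fixed point. Our proof also uses (1.2) at pairs of points that are not fixed. The second example shows that more than (2.3) is needed. It satisfies
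$$\mathcal H(Sx,Sp)\le d(x,Sp)\qquad(x\in C,\ p\in F(S)),\tag{4.1}$$
which is (2.3) with $\lambda=1$ and implies $0$-demicontractivity.

**Example 4.2.** *For every $Q$ there is a compact convex set $C$ of diameter less than $3$ with the following property. For every deterministic algorithm making at most $Q$ queries, some mapping $S$ on $C$ with compact convex values, $F(S)\ne\emptyset$ and (4.1) forces an output of residual at least $1/8$.* No equilibrium constraints are needed.

Let $\nu=2\cdot9^{Q+1}$, and let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^\nu$. Put
$$\Sigma=\Big\{z\in\mathbb R^\nu:z\ge0,\ \sum_iz_i\le1\Big\},\qquad C=[0,\tfrac14]\times2\Sigma,$$
$$K_j=[0,\tfrac14]\times\{\mathbf e_j+z:z\in\Sigma,\ z_j=0\}.$$
For an index set $G$ with $|G|\ge2$, let $\theta_G=1/(4|G|)$ and $Y_G=\theta_G\mathbf 1_G+\frac34\Sigma\subset\Sigma$. We claim that
$$\mathcal H(\{\tau\}\times Y_G,K_j)\le1-\theta_G\qquad(j\in G,\ 0\le\tau\le\tfrac14).\tag{4.2}$$

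For $u\in Y_G$, replacing $u_j$ by $1$ moves $(\tau,u)$ into $K_j$, through a distance at most $1-\theta_G$. Conversely, given $(a,\mathbf e_j+z)\in K_j$, take $u=\theta_G\mathbf 1_G+\frac38(\mathbf e_j+z)\in Y_G$. The squared distance to $(\tau,u)$ is at most
$$\tfrac1{16}+\tfrac{25}{32}-\tfrac54\theta_G+\tfrac14\theta_G=\tfrac{27}{32}-\theta_G\le(1-\theta_G)^2,$$
because $\theta_G\le1/8$. This proves (4.2).

We answer the queries as follows, starting from $G=\{1,\dots,\nu\}$. At a new query $(a,z)\in C$, replace $G$ by the ninth of its indices at which $z$ is smallest. There are then $8|G|$ discarded indices, and $\sum_iz_i\le2$, so $z_j\le\theta_G$ for every retained $j$. Return $\{\tau\}\times Y_G$, where $\tau\in\{0,\frac14\}$ satisfies $|\tau-a|\ge1/8$. A repeated query receives its earlier answer. The projection of the output onto $C$ is treated as one last query.

At the end, choose a remaining index $j$, and define $Sx=K_j$ at all points that were not queried. No queried point is fixed or lies in $K_j$. Thus $F(S)=K_j$, and $Sp=K_j$ for every fixed point $p$.

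At a queried point $x=(a,z)$, with the set $G$ used for its answer, (4.2) gives
$$\mathcal H(Sx,K_j)\le1-\theta_G\le1-z_j\le d(x,K_j).$$
At every other point, $\mathcal H(Sx,K_j)=0$. Hence (4.1) holds. Finally, the output $x$ satisfies $d(x,SP_Cx)\ge d(P_Cx,SP_Cx)\ge1/8$.
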